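# How Many Missing Values Must Be Queried? Sharp Limits for Density Ratio Estimation and Neyman–Pearson Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Density ratio estimation (DRE) can be corrected for data missing not at random when the missingness function is known. When it is not, Givens, Liu and Reeve propose fitting a logistic model by querying some of the missing values. We find the minimax risk of this problem, up to constants, for a log-linear ratio in $d$ dimensions with one fully observed class, $n$ samples per class, $m$ queries and missing proportion $w$.

There is a transition at $w=1/2$. If the logistic slope is bounded away from zero, the complete-data rate $d/n$ needs no queries when $w\le 1/2$. When $w>1/2$, the number needed is
$$\frac{\log(n/d)-\frac12\log\log(n/d)}{\log\{w/(1-w)\}}+O(1).$$
If arbitrarily small slopes are allowed and $d$ is fixed, the complete-data rate needs order $n$ queries. The risk without queries is then of order $n^{-1/3}$, $n^{-1/5}$ or $1$, according as $w$ is below, at or above $1/2$. In fixed dimension the same rates govern Neyman–Pearson classification.

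## 1 INTRODUCTION

Optimal classifiers threshold the ratio of the two class densities. When data are missing not at random (MNAR), the observed points follow a different ratio. Givens et al. (2023) correct KLIEP (Sugiyama et al., 2008) for this by inverse probability weighting. They prove a parametric error bound and carry it over to Neyman–Pearson (NP) classification.

All of those guarantees assume that the missingness function $\varphi$ is known. Their Section 5.1 suggests a way around the assumption: recover a few of the missing values and fit $\varphi$ by the corrected logistic regression of King and Zeng (2001). In their real-data experiments one class has logistic missingness, and 10 to 50 queries per feature often do as well as knowing $\varphi$. This step is not analysed. We ask how few queries any method could use.

Following up non-respondents goes back to Hansen and Hurwitz (1946). Kim and Yu (2011) use a follow-up sample to estimate a tilting parameter, and Levis et al. (2022) give efficiency theory when a fixed fraction of the missing values is recovered. Our interest includes far smaller budgets.

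Two phenomena in the problem without follow-up are known for normal outcomes, and we build on both. First, a logistic mechanism may be identified only up to a change of sign (Wang et al., 2014). Miao et al. (2016) characterise when this happens. Second, the information can be singular at zero slope, where Rotnitzky et al. (2000) obtain errors of order $n^{-1/6}$. See also Yang and Wu (2026) on minimax risk near non-identification. We know of no earlier minimax bound that trades samples against queries in this model, or that locates a transition in the missing proportion.

We make the following contributions, with the baseline distribution unknown and nonparametric throughout.

- For slopes bounded away from zero, we find the minimax risk with constants free of the dimension. This determines the number of queries up to an additive constant (Theorem 3 and Corollary 4).
- For unrestricted slopes and fixed dimension, we find the minimax risk jointly in $n$, $m$ and $w$, including the window around $w=1/2$ (Theorem 5).
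- We transfer both results to NP classification (Theorem 6). We also show that the saving in queries is lost when both classes have unknown missingness (Proposition 7).

## 2 MISSING DATA & QUERIES

### 2.1 Framework

Let $Z^0\sim P_0$ and $Z^1\sim P_1$ take values in $\mathbb R^d$, with
$$\frac{dP_1}{dP_0}(z)=e^{\theta\cdot z-\Psi(\theta)},\qquad \Psi(t):=\log\mathbb E e^{t\cdot Z^0}.$$
Class 0 is fully observed. In class 1 we see $X=\varnothing$ with probability $\varphi(Z^1)$, and $X=Z^1$ otherwise, where
$$\varphi(z)=\sigma(u(z)),\qquad \sigma(x):=\frac{e^x}{1+e^x},\qquad u(z)=u(0)+b\cdot z.$$
The whole triple $(P_0,\theta,u)$ is unknown. Put
$$w:=\mathbb P(X=\varnothing),\qquad \lambda:=\log\frac{w}{1-w}.$$
Let $Q$ and $M$ be the laws of $Z^1$ given that it is observed and missing, respectively. Bayes' rule gives $dM/dQ=e^{u-\lambda}$.

The data are $D'=\{Z_i^0,X_i\}_{i=1}^n$ and the queried values $Y_1,\dots,Y_m\sim M$, all independent. We assume $n\ge d$ and $0\le m\le n$.

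Given $D'$, the hidden values are IID from $M$, so our lower bounds apply to any rule for choosing which entries to query. Our upper bounds apply when $m$ entries are available. For $m\le wn/2$, this fails with probability at most $e^{-wn/8}$.

Fix $\Lambda\ge1$ and assume $|\lambda|\le\Lambda$. Fix $A$ large enough, depending only on $\Lambda$, that the examples of Section 4 satisfy the following conditions.

- **(A1)** $\mathbb E\exp\{(e\cdot Z^0)^2/A\}\le2$ for every unit vector $e$.
- **(A2)** Let $k=\min\{d,4\}$. For every $k\times d$ matrix $V$ with orthonormal rows, the law of $VZ^0$ is at least $A^{-1}$ times Lebesgue measure on the unit ball of $\mathbb R^k$.
- **(A3)** $|\theta|\le A$ and $|b|\le A$.

For $\beta\in[0,1]$, let $\mathcal C_\beta(w)$ be the set of triples that satisfy (A1)–(A3), have missing proportion $w$, and have $|b|\ge\beta$. We study
$$\mathfrak M_\beta(n,m,w):=\inf_{\hat\theta}\sup_{\mathcal C_\beta(w)}\mathbb E|\hat\theta-\theta|^2 .$$

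### 2.2 Notations

We write $|\cdot|$ for the Euclidean norm, $\Phi$ for the standard normal distribution function, $\psi(x):=\log(1+e^x)$ and $N:=n/d$. We set $1/0=\infty$. Positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $A$ and $\Lambda$ unless we say otherwise. Finally, let
$$\mu:=\mathbb E_QZ,\qquad K(t):=\log\mathbb E_Qe^{t\cdot(Z-\mu)},\qquad a:=u(\mu),\qquad s:=|b|,\qquad J:=\frac{K(b)+K(-b)}2 .$$
Since $M$ is a probability measure, $\lambda=a+K(b)$. Lemma 8 in the appendix shows that $J\asymp s^2$.

## 3 PROPOSED METHODS

The density of $Q$ with respect to $P_0$ is proportional to $e^{\theta\cdot z}/(1+e^{u(z)})$. The curvature of its logarithm comes entirely from the missingness, so $D'$ already carries information about $u$. What the curvature cannot detect is the sign change of Wang et al. (2014) and Miao et al. (2016). The next lemma ties that ambiguity to the missing proportion.

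**Lemma 1.** *Let $b\ne0$. The triples $(P_0,\theta,u)$ and $(P_0,\theta-b,-u)$ give the same law of $D'$ if and only if $\lambda=J$. In that case $w>1/2$, and their query laws $M,M'$ satisfy*
$$\int\sqrt{dM\,dM'}=\frac{1-w}{w}.$$

*Proof.* The functions $e^{\theta\cdot z}/(1+e^{u})$ and $e^{(\theta-b)\cdot z}/(1+e^{-u})$ are proportional, so the triples share $Q$. Their odds of missingness are $\mathbb E_Qe^u=e^\lambda$ and $\mathbb E_Qe^{-u}=e^{2J-\lambda}$. These agree exactly when $\lambda=J$, and $J>0$. The densities of $M$ and $M'$ with respect to $Q$ are then $e^{\pm u-\lambda}$, whose geometric mean is $e^{-\lambda}$. ∎

This suggests estimating everything except one sign from $D'$, and spending the queries on that sign.

### 3.1 DRE with Unknown Missingness

A *candidate* $\xi=(v_\xi,u_\xi)$ is a pair of affine functions. Their slopes $\theta_\xi,b_\xi$ have norm at most $A$, and their intercepts lie in $[-C_0,C_0]$, with $C_0$ from Lemma 8. The set $\Xi$ of candidates is compact. It contains the truth $\xi^*=(v,u)$, where $v(z)=\theta\cdot z-\Psi(\theta)$. Put
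$$\rho_\xi:=\frac{e^{v_\xi}}{1+e^{u_\xi}},\qquad \eta_\xi:=\frac{\rho_\xi}{1+\rho_\xi}.$$

Let $\mathcal T$ consist of the functions $T(z)=(r-|Vz-x|)_+$, where $r\in[0,1]$, $|x|\le1$, and $V$ is a $k\times d$ matrix with rows of norm at most one. Write $\hat w$ for the empirical missing proportion, and
$$\mathbb P_n^0g:=\frac1n\sum_ig(Z_i^0),\qquad \mathbb P_n^1g:=\frac1n\sum_{i:X_i\neq\varnothing}g(X_i).$$
We measure the fit of a candidate by
$$\hat\Gamma(\xi):=\sup_{T\in\mathcal T}\big|\mathbb P_n^1[T(1-\eta_\xi)]-\mathbb P_n^0[T\eta_\xi]\big|+\big|\mathbb P_n^1[e^{u_\xi}\wedge\sqrt N]-\hat w\big|.$$
The first term is a minimum distance criterion in the spirit of Yatracos (1985). The second checks that the inverse probability weights average to one, up to truncation. Let $\kappa>0$ be the constant of Lemma 9.

> **Algorithm 1.**
> 1. Let $\xi_1$ minimise $\hat\Gamma$ over $\Xi$.
> 2. Let $\xi_2$ minimise $\hat\Gamma$ over $\{\xi\in\Xi:b_\xi\cdot b_{\xi_1}\le0\}$.
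> 3. Put $\ell:=\min\{m,\lfloor N^{1/3}\rfloor\}$. Choose the $\xi\in\{\xi_1,\xi_2\}$ with the larger value of $\sum_{i\le\ell}u_\xi(Y_i)-2\kappa\sqrt N\,\hat\Gamma(\xi)$, and return $\hat\theta:=\theta_\xi$.

The algorithm does not need to know $w$ or $\beta$.

**Theorem 2.** *For every triple in $\mathcal C_0(w)$, Algorithm 1 satisfies*
$$\mathbb E|\hat\theta-\theta|^2\lesssim\frac1{Ns^2+\sqrt N}+\frac{s^2}{\sqrt{1+\ell s^2}}\exp\Big\{-\ell J-c\sqrt N s^3|\lambda-J|\Big\}.\tag{1}$$

The proof is in Appendix A.4. The second term is the cost of choosing the wrong sign. Its exponent adds the evidence from the queries to the evidence from $D'$.

### 3.2 Minimax Rates

We first take slopes bounded away from zero.

**Theorem 3.** *Let $\beta\in(0,1]$. With constants depending only on $A,\Lambda,\beta$,*
$$\mathfrak M_\beta(n,m,w)\asymp
\begin{cases}
\dfrac dn,&\lambda\le0,\\[3mm]
\dfrac dn+\dfrac1{\sqrt{m+1}}\Big(\dfrac{1-w}{w}\Big)^m,&\lambda\ge\beta^2/2.
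\end{cases}$$
*Algorithm 1 attains both rates.*

The condition $\lambda\ge\beta^2/2$ keeps the example of Section 4.1 inside the class. Every $w>1/2$ satisfies it for small enough $\beta$. Solving $e^{-m\lambda}/\sqrt{m+1}\asymp1/N$ gives the query budget.

**Corollary 4.** *Fix $\beta\in(0,1]$, $\lambda\ge\beta^2/2$ and a sufficiently large constant $L$. As $N=n/d\to\infty$, the least $m$ with $\mathfrak M_\beta(n,m,w)\le Ld/n$ is*
$$\frac{\log N-\frac12\log\log N}{\lambda}+O(1),$$
*uniformly in $d$. For $w\le1/2$ it is zero.*

**Remark 1.** At $w=2/3$, each doubling of the sample size costs about one more query. The budget depends on $d$ only through $n/d$, so it can be much smaller than the number of parameters in $\varphi$.

The answer changes when the data may be close to missing completely at random.

**Theorem 5.** *With constants depending only on $A,\Lambda,d$,*
$$\mathfrak M_0(n,m,w)\asymp\min\Big\{\frac1m,\ \frac1{(n\lambda^2)^{1/3}},\ \frac1{n^{1/5}}\Big\}+\lambda_+\,\Phi\big(-\sqrt{2m\lambda_+}\big).\tag{2}$$

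The lower bounds in Theorems 3 and 5 are proved in Section 4, and the upper bounds in Appendix A.5.

**Remark 2.** By (2), no method attains the known-$\varphi$ rate $1/n$ uniformly over slopes with $o(n)$ queries. For fixed $w<1/2$, the first $n^{1/3}$ queries do not improve the rate at all. For fixed $w>1/2$, the risk falls geometrically over about $(\log n)/(3\lambda)$ queries. It then stays at $n^{-1/3}$ until $m\asymp n^{1/3}$, and afterwards falls as $1/m$.

### 3.3 NP Classification with Unknown Missingness

For a randomised classifier $\phi:\mathbb R^d\to[0,1]$, the Type I and Type II errors are $R_0(\phi):=\int\phi\,dP_0$ and $R_1(\phi):=\int(1-\phi)\,dP_1$. Fix $\alpha,\delta\in(0,1)$, and let $R_1^*$ be the least Type II error subject to $R_0\le\alpha$. Define
$$\mathcal L(\phi):=(R_0(\phi)-\alpha)_++(R_1(\phi)-R_1^*)_+ .$$
As in Givens et al. (2023), we allow $n$ further class 0 samples for choosing the threshold. We impose no margin condition.

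**Theorem 6.** *In the setting of either Theorem 3 or Theorem 5, with constants that may also depend on $d,\alpha,\delta$,*
$$\inf_{\hat\phi}\sup_{\mathcal C_\beta(w)}\mathbb E\,\mathcal L(\hat\phi)^2\asymp\mathfrak M_\beta(n,m,w).$$
*The rate is attained by a classifier with $\mathbb P(R_0(\hat\phi)>\alpha)\le\delta$.*

The proof is in Appendix A.6.

## 4 LEAST FAVOURABLE EXAMPLES

Suppose two models have parameters $\theta_\pm$ and full data laws $\mathbb P_\pm$. Since $|x-\theta_+|^2+|x-\theta_-|^2\ge|\theta_+-\theta_-|^2/2$, every estimator satisfies
$$\max_\pm\mathbb E_\pm|\hat\theta-\theta_\pm|^2\ge\frac{|\theta_+-\theta_-|^2}{4}\int d\mathbb P_+\wedge d\mathbb P_-.\tag{3}$$
Let $\gamma$ be the $\mathcal N(0,I)$ density and $e_1$ the first basis vector. Each of the first three examples keeps $P_0$ fixed, so its bound holds even if $P_0$ is known.

### 4.1 Exact Reflection

Let $\lambda>0$ and $b=\sqrt{2\lambda}\,e_1$. Take
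$$P_0=\tfrac12\mathcal N(b/2,I)+\tfrac12\mathcal N(-b/2,I),\qquad\theta_\pm=\pm b/2,\qquad u_\pm(z)=\pm b\cdot z.$$
The density of $P_0$ is proportional to $\gamma(z)\cosh(b\cdot z/2)$. Hence $P_1$ has density $\gamma(z)(1+e^{\pm b\cdot z})/(1+e^\lambda)$.

Under either sign the missing proportion is $w$ and $Q=\mathcal N(0,I)$, while $M=\mathcal N(\pm b,I)$. Only the queries distinguish the two models, and the integral in (3) equals $2\Phi(-\sqrt m|b|)$. The risk is therefore at least
$$\lambda\,\Phi(-\sqrt{2m\lambda})\asymp\frac{\lambda e^{-m\lambda}}{\sqrt{1+m\lambda}}.$$
This gives the second term of (2). When $\lambda\ge\beta^2/2$ we have $|b|\ge\beta$, so it also gives the second term in Theorem 3.

### 4.2 Approximate Reflection

For $s\in(0,1]$, take
$$P_0=\mathcal N(0,I),\qquad\theta_\pm=\pm s\sigma(a_0)e_1,\qquad u_\pm(z)=a_0\pm sz_1 .$$
Under either sign the missing proportion is $\mathbb E\sigma(a_0+s^2\sigma(a_0)+sG)$, with $G\sim\mathcal N(0,1)$. It increases continuously from 0 to 1 with $a_0$, and we choose $a_0$ to make it equal $w$. Then $|a_0|\lesssim1$. Taylor's theorem gives $|w-\sigma(a_0)|\lesssim s^2$, and hence $|a_0-\lambda|\lesssim s^2$.

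Let $q_\pm$ be the sub-probability densities of $X$ on $\mathbb R^d$. As $\psi'=\sigma$,
$$\log\frac{q_+}{q_-}(z)=2s\psi'(a_0)z_1-\psi(a_0+sz_1)+\psi(a_0-sz_1).\tag{4}$$
The linear term and all even terms in the expansion of (4) cancel. Also $\psi'''(0)=0$, and $\psi^{(4)}$ and $\psi^{(5)}$ are bounded. The absolute value of (4) is thus at most
$$C\{(|\lambda|+s^2)s^3|z_1|^3+s^5|z_1|^5\}.$$
The query densities are $e^{u_\pm}q_\pm/w$. Their log ratio is $O(s|z_1|)$, because $\psi$ is Lipschitz.

Now use $(\sqrt p-\sqrt q)^2\le(p+q)\log^2(p/q)$ and subadditivity of the squared Hellinger distance over independent observations. They give
$$H^2(\mathbb P_+,\mathbb P_-)\lesssim ns^6(\lambda^2+s^4)+ms^2 .$$
Take $s^2$ to be a small constant times the minimum in (2). The integral in (3) is then at least $1/2$, while $|\theta_+-\theta_-|\gtrsim s$. This completes the lower bound of Theorem 5.

### 4.3 A Location Family

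Take $P_0=\mathcal N(0,I)$ and $u_\theta(z)=a_0+\beta(z_1-\theta_1)$, where $\mathbb E\sigma(a_0+\beta G)=w$. As $\theta$ varies, $w$ stays fixed and both $Q$ and $M$ are translated by $\theta$.

Their negative log densities have Hessian at most $(1+\beta^2/4)I\preceq2I$, and their scores have mean zero. So the Kullback–Leibler divergence between the full data laws at $\theta$ and $\theta'$ is at most $(n+m)|\theta-\theta'|^2\le2n|\theta-\theta'|^2$.

Assouad's lemma (Tsybakov, 2009, Theorem 2.12) on $\{\pm c/\sqrt n\}^d$ gives $\mathfrak M_\beta\gtrsim d/n$. This completes the lower bound of Theorem 3.

### 4.4 Missingness in Both Classes

The last example shows that Theorem 3 fails when both classes have unknown missingness.

**Proposition 7.** *Let $d\ge2$. Suppose each class has its own unknown logistic missingness function, with slope of norm in $[1,A]$ and missing proportion $w$. With $m$ queries from each class, the minimax risk is at least $1/\{9(m+1)\}$ for every $n$.*

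*Proof.* Fix $\nu$ with $|\nu|^2=4+8\Lambda$. Let $b$ lie on the sphere $|b-\nu/2|^2=2\lambda+|\nu|^2/4$, whose radius is at least one. Take
$$P_0=(1-w)\mathcal N(0,I)+w\mathcal N(b,I),\qquad P_1=(1-w)\mathcal N(\nu,I)+w\mathcal N(\nu-b,I),$$
and let the second component of each mixture be the missing one.

The log odds of missingness are $u_0(z)=\lambda+b\cdot z-|b|^2/2$ and $u_1(z)=\lambda-b\cdot(z-\nu)-|b|^2/2$. On the sphere $u_1=-u_0$, so $dP_1/dP_0$ is log-linear with $\theta=\nu-b$. The law of the unqueried data does not depend on $b$.

Choose two points at distance $(m+1)^{-1/2}$ on the hemisphere $(b-\nu/2)\cdot\nu\ge0$, where $|b|\ge1$. The integral in (3) is at least $2\Phi(-1/\sqrt2)>4/9$. ∎

## 5 DISCUSSION & CONCLUSIONS

We have determined what it costs to replace a known missingness function by an unknown logistic one when the other class is fully observed. If missingness depends appreciably on the value, the cost is no queries for $w\le1/2$ and logarithmically many above. Weak dependence is harder, and there the known-$\varphi$ rate requires querying a constant fraction of the sample.

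The upper bounds rely on the logistic and log-linear forms being correct. They also use (A2), which excludes discrete features. We have not shown that Algorithm 1 can be run in polynomial time, and the sharp dependence on $d$ in Theorem 5 remains open.

## A ADDITIONAL PROOFS

### A.1 Moment Bounds

**Lemma 8.** *There is $C_0$ such that $|\Psi(\theta)|,|u(0)|\le C_0$ on $\mathcal C_0(w)$. Let $|t|\le2A$, and let $R$ be the probability measure proportional to $e^{t\cdot z}P_0$ or to $e^{t\cdot z}Q$. Then, for every unit vector $e$,*
$$\mathbb E_R\exp\{(e\cdot Z)^2/(2A)\}\le C,\qquad\operatorname{Var}_R(e\cdot Z)\ge c.$$
*Consequently $|\mu|\lesssim1$, $cI\preceq\nabla^2\Psi(t)\preceq CI$, $K(t)\asymp|t|^2$ and $|\nabla K(t)|\lesssim|t|$.*

*Proof.* Condition (A1) and Jensen's inequality bound $|\Psi|$ on bounded sets. The inequalities
$$w\le\mathbb E_{P_1}e^u\lesssim e^{u(0)},\qquad 1-w\le\mathbb E_{P_1}e^{-u}\lesssim e^{-u(0)}$$
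then bound $u(0)$.

The density $f=dR/dP_0$ is proportional to a function whose logarithm is at most $C+|\theta\cdot z|+|b\cdot z|+|t\cdot z|$ in absolute value. By (A1) and Hölder's inequality, $\mathbb E_{P_0}f^2$ and $\mathbb E_{P_0}f^{-1}$ are bounded. Cauchy–Schwarz gives the first claim. It also gives, for every real $x$,
$$c\le(\mathbb E_{P_0}|e\cdot Z-x|)^2\le\mathbb E_R(e\cdot Z-x)^2\;\mathbb E_{P_0}f^{-1},$$
where the left inequality follows from (A2). This proves the variance bound.

The Hessians of $\Psi$ and $K$ are covariance matrices of such measures $R$. Together with $K(0)=0$ and $\nabla K(0)=0$, this gives the remaining claims. ∎

### A.2 Concentration of the Criterion

Since $(1-w)\,dQ=\rho_{\xi^*}dP_0$, the untruncated population version of $\hat\Gamma$ is
$$\Gamma(\xi):=\sup_{T\in\mathcal T}\Big|\mathbb E_{P_0}\Big[T\,\frac{\rho_{\xi^*}-\rho_\xi}{1+\rho_\xi}\Big]\Big|+\big|(1-w)\mathbb E_Qe^{u_\xi}-w\big|.$$
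It satisfies $\Gamma(\xi^*)=0$. Put $\varepsilon:=N^{-1/2}+\sup_\Xi|\hat\Gamma-\Gamma|$.

**Lemma 9.** *There is $\kappa>0$, depending only on $A$ and $\Lambda$, such that $\mathbb Ee^{3\kappa\sqrt N\varepsilon}\le C$.*

*Proof.* Truncation changes the population criterion by at most $\mathbb E_Qe^{2u_\xi}/\sqrt N\lesssim N^{-1/2}$.

Each empirical average in $\hat\Gamma$ is that of a function $g_p$ of one observation. The parameter $p=(\xi,V,x,r)$ ranges over a set of diameter at most $C$ in at most $13d$ dimensions. For integers $j\ge2$,
$$\mathbb E|g_p-g_{p'}|^j\le j!\,C^jN^{(j-2)/2}|p-p'|^j.\tag{5}$$
For $T\eta_\xi$ and $T(1-\eta_\xi)$, this holds because they are Lipschitz functions of boundedly many affine forms, each of which is sub-Gaussian. For the truncated exponential, use
$$|e^y\wedge\sqrt N-e^{y'}\wedge\sqrt N|^j\le N^{(j-2)/2}(e^y+e^{y'})^2|y-y'|^j,$$
followed by Cauchy–Schwarz and Lemma 8. The same bound holds for a single $g_p$, with $|p-p'|$ replaced by one.

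Under (5), Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) bounds the centred average of $g_p-g_{p'}$ by
$$C|p-p'|\big(\sqrt{t/n}+\sqrt N\,t/n\big)$$
with probability at least $1-2e^{-t}$. For $t\ge d$, this is at most $2C|p-p'|(t/d)/\sqrt N$.

Chain along $2^{-i}$-nets, $i\ge0$. Level $i$ has at most $e^{Cd(i+1)}$ links, each of length at most $C2^{-i}$. At that level take $t=d\{C'(i+1)+y\}$, with $C'$ large. A union bound and summation over levels give
$$\mathbb P\{\sqrt N\varepsilon>C(1+y)\}\le Ce^{-y}\qquad(y\ge0).$$
Integrating proves the lemma. ∎

### A.3 Stability up to Reflection

For $\zeta>0$, define $\omega(\zeta):=\zeta/(s+\sqrt\zeta)$. This function is increasing, $\omega(\zeta)/\zeta$ is decreasing, and both $\omega(\zeta)^2$ and $s\,\omega(\zeta)$ are at most $\zeta$.

**Lemma 10.** *Let $\xi=(v',u')\in\Xi$ have slopes $\theta',b'$, and put $a'=u'(\mu)$. If $\Gamma(\xi)\le\zeta$, then:*

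1. *$|a'+K(b')-\lambda|\lesssim\zeta$ and $|\theta'-\theta|\lesssim|b'-b|+\omega(\zeta)$.*
2. *If $b\cdot b'\ge0$, then $|b'-b|\lesssim\omega(\zeta)$.*
3. *If $b\cdot b'\le0$, then $|b'+b|\lesssim\omega(\zeta)$ and $s^3|\lambda-J|\lesssim\zeta$.*

*Proof.* All the left-hand sides are bounded, so we may assume $\zeta\le1$. Then $\zeta\lesssim\omega(\zeta)$.

*Step 1: from the criterion to derivatives.* Put
$$F_1=e^{v'}(1+e^u),\qquad F_2=e^v(1+e^{u'}),\qquad F=F_1-F_2.$$
Choose $V$ as in (A2) whose row space contains $\theta,\theta',b,b'$. We regard these functions as functions of $x=Vz\in\mathbb R^k$. Let $S=\max_{|x|\le1/2}|F(x)|$, attained at $x_0$.

We claim that $F$ and its derivatives of order at most three are $O(S)$ on any ball about the origin of fixed radius.

On any unit-speed line, $F$ is a combination of four exponentials with rates in $[-2A,2A]$. It therefore solves a monic fourth-order linear differential equation with bounded constant coefficients. Consider all solutions $y$ of all such equations for which $(y(0),y'(0),y''(0),y'''(0))$ has norm one. For fixed $L\ge1$ they form a compact subset of $C^3[-L,L]$, and none vanishes identically on $[-1/2,1/2]$. By scaling, every solution satisfies
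$$\|y\|_{C^3[-L,L]}\le C_L\max_{|t|\le1/2}|y(t)|.$$
Applied to lines through the origin, this bounds $F$ on each fixed ball. Applied next to lines through an arbitrary point of such a ball, it bounds the directional derivatives there. Polarisation gives the claim.

It follows that $F$ has constant sign and $|F|\ge S/2$ on a ball about $x_0$ of some constant radius $r\le1/2$. On the unit ball, $(\rho_\xi-\rho_{\xi^*})/(1+\rho_\xi)$ equals $F$ times a factor that is at least $c$. Taking $T(z)=(r-|Vz-x_0|)_+$ and using (A2) gives $S\lesssim\zeta$.

Finally,
$$\log\rho_\xi-\log\rho_{\xi^*}=F\int_0^1\frac{dt}{tF_1+(1-t)F_2},$$
and the integral has bounded derivatives on fixed balls. Since $|\mu|\lesssim1$, the first three derivatives of the left side at $\mu$ are $O(\zeta)$.

*Step 2: four approximate equations.* Put $g=b/\{2\cosh(a/2)\}$, and define $g'$ likewise from $a',b'$. Both $a$ and $a'$ are bounded, so $|g|\asymp s$ and $|g'|\asymp|b'|$. The first three derivatives of $\log\rho_{\xi^*}=v-\psi(u)$ at $\mu$ are
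$$\theta-\sigma(a)b,\qquad-g^{\otimes2},\qquad2\sinh(a/2)\,g^{\otimes3}.$$
All these tensors live on the row space of $V$, so the choice of norm affects only constants. Step 1 and the second term of $\Gamma$ give
$$|\theta'-\sigma(a')b'-\theta+\sigma(a)b|\lesssim\zeta,\tag{6}$$
$$|g'^{\otimes2}-g^{\otimes2}|\lesssim\zeta,\tag{7}$$
$$|\sinh(a'/2)g'^{\otimes3}-\sinh(a/2)g^{\otimes3}|\lesssim\zeta,\tag{8}$$
$$|a'+K(b')-a-K(b)|\lesssim\zeta.\tag{9}$$
By (9) and Lemma 8,
$$|a'-a|\lesssim\zeta+(s+|b'|)\,|b'-b|.\tag{10}$$
Part 1 follows from (6), (9) and (10).

*Step 3: solving the equations.* By (7), $|b'|^2\lesssim s^2+\zeta$. If $s^2\le\zeta$, parts 2 and 3 follow at once. Assume therefore that $s^2>\zeta$, so that $|b'|\lesssim s$ and $\omega(\zeta)\asymp\zeta/s$.

Let $\tau\in\{\pm1\}$ satisfy $\tau\,b\cdot b'\ge0$. In Frobenius norm,
$$|g'^{\otimes2}-g^{\otimes2}|\ge\frac{|g'-\tau g|\,|g'+\tau g|}{\sqrt2},$$
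and $|g'+\tau g|\ge|g|$. Hence $|g'-\tau g|\lesssim\zeta/s$. Substituting this into (8) gives
$$|a'-\tau a|\lesssim\zeta/s^3.\tag{11}$$
Since $|\cosh(a'/2)-\cosh(a/2)|\lesssim|a'-a|\,|a'+a|$, we also have
$$|b'-\tau b|\lesssim\zeta/s+s\,|a'-a|\,|a'+a|.\tag{12}$$

If $\tau=1$, then (11) and (12) give $|b'-b|\lesssim\zeta/s^2$. Now (10) gives $|a'-a|\lesssim\zeta/s$. A second use of (12) gives $|b'-b|\lesssim\zeta/s$.

If $\tau=-1$, then (10) gives $|a'-a|\lesssim s^2$. So (11) and (12) give $|b'+b|\lesssim\zeta/s$. Hence $K(b')=K(-b)+O(\zeta)$, and (9) gives $a+a'=2(\lambda-J)+O(\zeta)$. By (11), $s^3|\lambda-J|\lesssim\zeta$. ∎

### A.4 Proof of Theorem 2

The loss is bounded, so we may assume that $N$ exceeds a large constant. We condition on $D'$ until the last line.

*Step 1: one candidate is accurate.* We show that one of $\xi_1,\xi_2$, which we call $\xi_+$, has slope $b_+$ and satisfies
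$$\hat\Gamma(\xi_+)\le\varepsilon,\qquad|b_+-b|\lesssim\omega(\varepsilon).\tag{13}$$
We have $\hat\Gamma(\xi_1)\le\hat\Gamma(\xi^*)\le\varepsilon$, so $\Gamma(\xi_1)\le2\varepsilon$. If $b\cdot b_{\xi_1}\ge0$, Lemma 10 gives (13) for $\xi_1$.

Otherwise $\xi^*$ is feasible in the second minimisation, so $\hat\Gamma(\xi_2)\le\varepsilon$. If $b\cdot b_{\xi_2}\ge0$, we take $\xi_2$.

In the remaining case both slopes are within $C\omega(\varepsilon)$ of $-b$. Their inner product is non-positive, so $|b_{\xi_1}|\le|b_{\xi_1}-b_{\xi_2}|\lesssim\omega(\varepsilon)$. Then $s\lesssim\omega(\varepsilon)$, and $\xi_1$ satisfies (13).

*Step 2: the other is near the reflection.* Call the other candidate $\xi_-$, and put $\zeta=2\varepsilon+\hat\Gamma(\xi_-)$. Both candidates have $\Gamma\le\zeta$. Moreover,
$$|b_-+b|\lesssim\omega(\zeta),\qquad s^3|\lambda-J|\lesssim\zeta.\tag{14}$$
If $b\cdot b_-\le0$, this is part 3 of Lemma 10. Otherwise $b_+$ and $b_-$ are both within $C\omega(\zeta)$ of $b$. Since $b_+\cdot b_-\le0$, this forces $s,|b_-|\lesssim\omega(\zeta)\le\sqrt\zeta$, and (14) follows again.

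*Step 3: the chance of choosing $\xi_-$.* Let $W=(u_{\xi_+}-u_{\xi_-})/2$ and $S_\ell=\sum_{i\le\ell}W(Y_i)$. The algorithm chooses $\xi_-$ only if
$$S_\ell\le x:=\kappa\sqrt N(3\varepsilon-\zeta).$$

By (13), (14) and Lemma 8, $K(b_\pm)=K(\pm b)+O(\zeta)$. Part 1 of Lemma 10 then gives $u_{\xi_\pm}(\mu)=\lambda-K(\pm b)+O(\zeta)$. So the affine function $u-W$ takes the value $\lambda-J+O(\zeta)$ at $\mu$. Its slope $t$ satisfies $|t|\le2A$ and $|t|\lesssim\omega(\zeta)$, whence $K(t)=O(\zeta)$. Therefore
$$\mathbb E_Me^{-W}=e^{-\lambda}\mathbb E_Qe^{u-W}=e^{-J+O(\zeta)}.$$

We change measure as in Bahadur and Ranga Rao (1960). Under $\tilde{\mathbb P}$, let the queries be IID from the law proportional to $e^{-W}M$, which is also proportional to $e^{t\cdot z}Q$. Then
$$\mathbb P(S_\ell\le x)=(\mathbb E_Me^{-W})^\ell\,\tilde{\mathbb E}\big[e^{S_\ell}\mathbf 1\{S_\ell\le x\}\big]\le e^{-\ell J+C\ell\zeta+x}\sum_{j\ge0}e^{-j}\,\tilde{\mathbb P}(j\le x-S_\ell<j+1).$$

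Put $h=|b_+-b_-|/2$. By Lemma 8, under $\tilde{\mathbb P}$ the variable $W(Y_i)$ has variance $\asymp h^2$ and third absolute central moment $\lesssim h^3$. By the Berry–Esseen theorem, $S_\ell$ falls in any unit interval with probability $\lesssim(1+\ell h^2)^{-1/2}$. (This bound is trivial when $\ell h^2\le1$.)

Since $s^2\lesssim h^2+\zeta$, we have $1+\ell s^2\lesssim(1+\ell h^2)e^{\ell\zeta}$. Also $C\ell\le\kappa\sqrt N/2$, because $\ell\le N^{1/3}$ and $N$ is large. Altogether,
$$\mathbb P(\xi_-\text{ is chosen}\mid D')\lesssim\frac{e^{-\ell J}}{\sqrt{1+\ell s^2}}\;e^{3\kappa\sqrt N\varepsilon}\,e^{-\kappa\sqrt N\zeta/2}.\tag{15}$$

*Step 4: the risk.* By Lemma 10, the squared error is $\lesssim\omega(\varepsilon)^2$ if $\xi_+$ is chosen, and $\lesssim s^2+\omega(\zeta)^2$ otherwise. For $y\ge N^{-1/2}$,
$$\omega(y)^2\le Ny^2\,\omega(N^{-1/2})^2\le\frac{Ny^2}{Ns^2+\sqrt N}.$$
We have $N\varepsilon^2\lesssim e^{3\kappa\sqrt N\varepsilon}$ and $N\zeta^2e^{-\kappa\sqrt N\zeta/2}\lesssim1$. For the $s^2$ part of the error, insert $\zeta\gtrsim s^3|\lambda-J|$ from (14) into (15).

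The conditional risk is thus at most $Ce^{3\kappa\sqrt N\varepsilon}$ times the right side of (1). Taking expectations with Lemma 9 finishes the proof. ∎

### A.5 Upper Bounds in Theorems 3 and 5

Write $B$ for the second term of (1), and $c_*$ for the constant in its exponent. If $\ell\le c_*\sqrt Ns^3$, that exponent is at most $-\ell J-\ell|\lambda-J|\le-\ell\lambda$. In that case
$$B\le\frac{s^2e^{-\ell\lambda}}{\sqrt{1+\ell s^2}}.\tag{16}$$

*Proof for Theorem 3.* Constants may depend on $\beta$, and we may again take $N$ large. The first term of (1) is $\lesssim1/N$.

If $\lambda\le0$, then $|\lambda-J|\ge J\gtrsim1$, so $B\lesssim e^{-c\sqrt N}\lesssim1/N$.

If $\lambda\ge\beta^2/2$, then (16) applies and gives $B\lesssim e^{-\ell\lambda}/\sqrt{1+\ell}$. This is the stated term when $\ell=m$. It is $\lesssim1/N$ when $\ell=\lfloor N^{1/3}\rfloor$. ∎

*Proof for Theorem 5.* Constants may now depend on $d$, so $N\asymp n$. Let $\varrho$ be the minimum in (2).

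**Few queries.** If $m\le N^{1/3}$, we use Algorithm 1, for which $\ell=m$. The first term of (1) is at most $N^{-1/2}\lesssim\varrho$. We may assume $s>0$. We always have $B\le s^2e^{-cms^2}\lesssim1/m$.

If $\lambda\in[J/2,2J]$ and $m\le c_*\sqrt Ns^3$, then $s^2\asymp\lambda$. So (16) gives $B\lesssim\lambda\Phi(-\sqrt{2m\lambda})$.

In every other case,
$$B\le s^2\exp\{-c\sqrt Ns^3(|\lambda|+s^2)\}.\tag{17}$$
Indeed, if $\lambda\notin[J/2,2J]$, then $|\lambda-J|\ge(|\lambda|+J)/3$. If instead $\lambda\in[J/2,2J]$ and $m>c_*\sqrt Ns^3$, then $mJ\gtrsim\sqrt Ns^3(\lambda+s^2)$.

Applying $e^{-y}\lesssim y^{-2/3}$ and $e^{-y}\lesssim y^{-2/5}$ to (17) gives $B\lesssim(N\lambda^2)^{-1/3}$ and $B\lesssim N^{-1/5}$. Hence $B\lesssim\varrho$.

**Many queries.** If $m>N^{1/3}$, then $\varrho\asymp1/m$, and a moment estimator suffices. Let $\mu_1=\mathbb EZ^1$, and let $\bar Y$ be the mean of the queries. The Hansen–Hurwitz estimator $\hat\mu_1=\mathbb P_n^1[z]+\hat w\bar Y$ has mean squared error $\lesssim1/m$.

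Let $\check\theta$ minimise $|\hat U(t)|$ over $|t|\le A$, where $\hat U(t)=\mathbb P_n^0[(z-\hat\mu_1)e^{t\cdot z}]$. The population version is
$$U(t)=\mathbb E_{P_0}[(Z-\mu_1)e^{t\cdot Z}]=e^{\Psi(t)}\{\nabla\Psi(t)-\nabla\Psi(\theta)\}.$$
Lemma 8 gives $|U(t)|\gtrsim|t-\theta|$, so $|\check\theta-\theta|\lesssim\sup_t|\hat U-U|$.

Expand $e^{t\cdot z}$ in its power series, and use the independence of $\hat\mu_1$ from class 0. Writing $\|\cdot\|_2$ for the $L^2$ norm,
$$\Big\|\sup_t|\hat U-U|\Big\|_2\le\frac1{\sqrt n}\sum_{j\ge0}\frac{A^j}{j!}\big\||Z^0-\mu_1|\,|Z^0|^j\big\|_2+\big\||\hat\mu_1-\mu_1|\big\|_2\,\big\|e^{A|Z^0|}\big\|_2.$$
By (A1), the series and the last factor are bounded. Since $m\le n$, the risk is $\lesssim1/m$. ∎

### A.6 Proof of Theorem 6

*Upper bound.* Let $\hat\theta$ be the rate-optimal estimator above. We use the order statistic rule of Tong et al. (2018). Let $j\ge0$ be the largest integer with $\mathbb P(\mathrm{Bin}(n,\alpha)<j)\le\delta$. Predict class 1 when $\hat\theta\cdot z$ exceeds the $j$th largest score in the additional class 0 sample, breaking ties by independent uniform variables. If $j=0$, always predict class 0.

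The Type I error $\hat\alpha$ of this rule has the $\mathrm{Beta}(j,n+1-j)$ law, or equals zero if $j=0$. Hence $\mathbb P(\hat\alpha>\alpha)\le\delta$. Chebyshev's inequality gives $j=\alpha n+O(\sqrt n)$, so $\mathbb E(\hat\alpha-\alpha)^2\lesssim1/n$.

Let $\pi_t(x)$ be the greatest power at level $x$ against the tilt of $P_0$ by $t$. Let $\Delta$ be the total variation distance between the tilts by $\hat\theta$ and by $\theta$. Pinsker's inequality and Lemma 8 give $\Delta\lesssim|\hat\theta-\theta|$.

By the Neyman–Pearson lemma, our rule has power $\pi_{\hat\theta}(\hat\alpha)$ against the tilt by $\hat\theta$. Its true power is therefore at least
$$\pi_{\hat\theta}(\hat\alpha)-\Delta\ \ge\ \pi_\theta(\hat\alpha)-2\Delta\ \ge\ \pi_\theta(\alpha)-\frac{|\hat\alpha-\alpha|}{\alpha}-2\Delta.$$
The last step uses that $\pi_\theta$ is concave and non-decreasing with values in $[0,1]$. Thus $\mathcal L\lesssim|\hat\theta-\theta|+|\hat\alpha-\alpha|$. Since $\mathfrak M_\beta\gtrsim1/n$, the upper bound follows.

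*Lower bound.* Consider the pairs of Sections 4.1 and 4.2, and the pair $\theta_\pm=\pm ce_1/\sqrt n$ from Section 4.3. Each has a common symmetric $P_0$, and $\theta_\pm=\pm te_1$ with $0<t\lesssim1$.

Let $x_\alpha$ be the upper $\alpha$ quantile of the first coordinate under $P_0$. The oracle classifiers are $\phi_\pm^*=\mathbf 1\{\pm z_1>x_\alpha\}$. They threshold the density ratios $r_\pm$ at the same level $r_0=e^{tx_\alpha-\Psi(te_1)}\asymp1$. Under either sign, every classifier $\phi$ satisfies the usual identity (see Tong, 2013)
$$R_1(\phi)-R_1^*+r_0\{R_0(\phi)-\alpha\}=\int|\phi-\phi_\pm^*|\,|r_\pm-r_0|\,dP_0 .$$

The set $\{z_1>|x_\alpha|+1\}$ has $P_0$-probability $\gtrsim1$. On it, $\phi_+^*=1$, $\phi_-^*=0$ and $|r_\pm-r_0|\gtrsim t$. So the losses under the two signs satisfy $\mathcal L_+(\phi)+\mathcal L_-(\phi)\gtrsim t$ for every $\phi$.

Inequality (3) therefore holds, up to a constant, with $\mathcal L^2$ in place of the squared error. The additional class 0 sample has the same law under both signs, so it does not change the integral in (3). The three pairs now give every term of the required rates. ∎
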